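# Accelerated SVRG with Higher Moments of Expected Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate of loopless Katyusha is governed by an expected smoothness constant, which bounds the *second* moment of the gradient noise by a Bregman divergence. We ask what a bound on the $\alpha$-th moment is worth. For sums of $n$ convex functions, it lowers the complexity from $n+\sqrt{n\kappa}$ to $n+n^{1/\alpha}\sqrt{\kappa}$ for every $\alpha\in[2,\infty]$, up to subpolynomial factors, and the exponent $1/\alpha$ is optimal. The method uses only gradients and a proximal operator, and it needs no regularity of the Hessians. With a suitable importance sampling it also matches, up to the same factors, the total cost of loopless Katyusha under any sampling with nonnegative weights. Convexity of the components plays no role when $\alpha=2$, but we prove that it is necessary for every $\alpha>2$. Without it, any randomized algorithm needs $\Omega(n^{3/4}\kappa^{1/4})$ gradients, even when $\alpha=\infty$.

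## 1 Introduction

This paper concerns the composite finite-sum problem
$$\min_{x\in\mathbb R^d}P(x):=f(x)+\psi(x),\qquad f:=\frac1n\sum_{i=1}^n f_i .\tag{1}$$
The $f_i$ are differentiable, $f$ is convex and $L_f$-smooth, and $\psi$ is proper, closed and convex. We assume that a minimizer $x^*$ satisfies $P(x)-P(x^*)\ge\frac\mu2\|x-x^*\|^2$ for all $x$, as it does when $P$ is $\mu$-strongly convex. We write $D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ and $D:=D_f$.

**Expected smoothness.** SVRG [1] and its accelerated form Katyusha [2] estimate $\nabla f(x)-\nabla f(y)$ from a random minibatch. Qian, Qu and Richtárik [3] analyzed the loopless versions [4] under arbitrary sampling. Their accelerated rate uses a single property of the estimator: its variance is at most $2\mathcal L_2D(x,y)$. The $f_i$ need not be convex. With expected minibatch size $\tau$ and the best refresh probability, their bound for L-Katyusha is
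$$\mathcal O\Big(\Big(n+\tau\sqrt{L_f/\mu}+\sqrt{n\tau\mathcal L_2/\mu}\Big)\log\tfrac1\epsilon\Big)\tag{2}$$
component gradients.

**Higher moments.** A variance bound does not distinguish noise carried by one rare component from noise spread over all components. The lower bound that explains the factor $\sqrt n$ [5] uses noise of the first kind, and a higher moment would exclude it. Can a higher moment reduce this factor? It cannot do so through a better variance estimate, since the variance may be unchanged. We have not found this question in the literature.

**Related rates.** For convex $L_i$-smooth components, the accelerated term can be taken to be $\sum_i\sqrt{L_i/(n\mu)}$ [6]. For least squares, better rates come from the statistical condition number [7], from leverage scores [8], and from recursive preconditioning [9]. The bound in [8] extends to linear models whose losses have second derivatives bounded above and below. The arguments in [7–9] rely on a fixed matrix that describes the curvature everywhere, and problem (1) has no such matrix.

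**Techniques.** Our recursion follows the pattern of regularized preconditioning chains [9] and gradient sliding [10]. It uses accelerated proximal point steps [11, 12] and nested reference points [13]. The noise has to be measured in the Bregman geometry of $f$. The variance-reduced Bregman methods of [14] need an extra regularity assumption for this, which we avoid with a martingale argument. Our lower bound adapts the spiked Wigner method of [15, 16] to finite sums. Related lower bounds appear in [17], under mean-square smoothness, and in [18], which hides a weak signal in all components of nonconvex and Polyak–Łojasiewicz sums.

## 2 Contributions

We first define the sampling model and the moment constants, and then summarize the rates.

### 2.1 Sampling

As in [3], $S$ is a random subset of $[n]$ or a sample of fixed size drawn with replacement. It determines weights $v_i\ge0$ with $v_i=0$ for $i\notin S$ and $\mathbb E[v_i]=1$. In the notation of [3], $v=\theta_S\mathbf I_Se$. Let
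$$f_S:=\frac1n\sum_iv_if_i,\qquad p_i:=\mathbb P[i\in S],\qquad \tau:=\mathbb E|S|\in[1,n].$$
A sampling is *serial* if $|S|=1$. For given $x,y$, we denote the gradient differences of $f$, $f_i$ and $f_S$ by $\Delta$, $\Delta_i$ and $\Delta_S$. For example, $\Delta=\nabla f(x)-\nabla f(y)$.

**Definition 2.1 (Expected smoothness of order $\alpha$).** For $\alpha\in[2,\infty]$, $\mathcal L_{2,\alpha}$ is a constant such that
$$\big(\mathbb E\|\Delta_S-\Delta\|^\alpha\big)^{2/\alpha}\le2\mathcal L_{2,\alpha}D(x,y)\qquad\forall x,y\in\mathbb R^d .$$
For $\alpha=\infty$ the left side is the largest value of $\|\Delta_S-\Delta\|^2$.

Thus $\mathcal L_{2,2}=\mathcal L_2$. For uniform serial sampling we put $\kappa_\alpha:=\max\{L_f,\mathcal L_{2,\alpha}\}/\mu$.

### 2.2 Complexity rates

Logarithmic factors and factors $n^{o(1)}$ are omitted in this summary.

**Convex components.** The complexity of (1) is $n+n^{1/\alpha}\sqrt{\kappa_\alpha}$, and this is optimal (Corollary 5.2 and the paragraph after it). For $\alpha=\infty$ and $\kappa_\infty=n^2$, the cost falls from $n^{3/2}$ to $n$.

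**Arbitrary sampling.** The upper bound follows from a rate $n+\tau\sqrt{\mathcal L_4/\mu}$ in terms of a directional constant $\mathcal L_4$ (Theorem 3.3). For convex components and every sampling, however correlated, an explicit serial sampling makes this rate at most (2).

**Nonconvex components.** Here the complexity is at least $n^{3/4}\kappa_\infty^{1/4}$ (Theorem 4.1). So the rate for convex components fails for every $\alpha>2$. We do not determine the exact complexity in this case.

## 3 Convex Components

The method only needs a bound on the part of $\Delta_S$ that is parallel to $x-y$. Section 5 derives such a bound from the moment constants.

**Assumption 3.1.** There is $\mathcal L_4>0$ such that, for every outcome of $S$ and all $x,y$,
$$0\le\langle\Delta_S,x-y\rangle\le\|x-y\|\sqrt{\mathcal L_4\langle\Delta,x-y\rangle}.$$

### 3.1 Minibatch noise

Let $D_\lambda(x,y):=D(x,y)+\frac\lambda2\|x-y\|^2$. For $0<\lambda\le2\mathcal L_4$ and $0<\nu\le1$, define
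$$N:=\left\lceil\frac{\log(4\mathcal L_4/(\nu\lambda))}{\log(1+\nu/2)}\right\rceil,\qquad m(\lambda,\nu):=\left\lceil\frac{2N+1}{\nu}\sqrt{\frac{\mathcal L_4}{\lambda}}\right\rceil.$$

**Lemma 3.2.** Let Assumption 3.1 hold and fix $x,y$. Let $S_1,\dots,S_m$ be independent copies of $S$, where $m=m(\lambda,\nu)$, and put $\xi:=\frac1m\sum_j\Delta_{S_j}-\Delta$. Every bounded random vector $Z$, however it depends on the sample, satisfies
$$\big|\mathbb E\langle\xi,Z\rangle\big|\le\nu\,\mathbb E\big[D_\lambda(Z,x)+D_\lambda(Z,y)\big].$$

The usual argument by Young's inequality needs a batch of order $\mathcal L_4/\lambda$, while the lemma needs only about its square root. An accelerated method solves about $\sqrt{\lambda/\mu}$ subproblems with regularization $\lambda$. Their batches therefore cost about $\sqrt{\mathcal L_4/\mu}$ in total, whatever the value of $\lambda$. This suggests a recursion over $\lambda$.

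### 3.2 Recursive accelerated SVRG (RA-SVRG)

Let $\kappa:=\mathcal L_4/\mu$ and $Q(T):=(T^2+3T+4)/8$. A parameter $p\in(0,1]$ controls the frequency of full gradients. Put
$$\Lambda:=3+\log\tfrac1p,\qquad \bar T:=\big\lceil e^{\sqrt{\Lambda\log\Lambda}}\big\rceil,$$
and let $J\ge1$ be the least integer with $Q(\bar T)^{J-1}\ge p^{-2}$. Set $T_0:=\lceil8p\sqrt\kappa\rceil$, $T_\ell:=\bar T$ for $1\le\ell<J$, and $\lambda_J:=2\mathcal L_4$. For $0\le\ell<J$ set
$$\lambda_\ell:=\frac{\lambda_{\ell+1}}{Q(T_\ell)},\qquad \nu_\ell:=\frac1{8Q(T_\ell)(T_\ell+1)^2},\qquad R_\ell:=\Big\lceil\log_{4/3}\frac1{\nu_\ell}\Big\rceil .$$
Since $\lambda_1\le2\mathcal L_4p^2$ and $Q(T_0)\ge8p^2\kappa$, we have $\lambda_0\le\mu/4$.

In the algorithm, $r$ is always a positive multiple of $\psi$ plus a linear function. Its only minimization is therefore a proximal step for $\psi$.

---

**Algorithm 1: RA-SVRG**

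**Initialize** $w^0=z^0=x^0\in\operatorname{dom}\psi$. **For** $k=0,1,2,\dots$
$$(y^{k+1},w^{k+1},z^{k+1})=\mathrm{Step}_0\big(\tfrac13(\psi+\langle\nabla f(w^k),\cdot\rangle),\,w^k,\,z^k\big).$$

**$\mathrm{Step}_J(r,w,z)$**

1. Compute $y=\arg\min_x\{r(x)+\lambda_J\|x-\frac{w+z}2\|^2\}$ and sample $S$.
2. Return $\big(y,\ y,\ y-(\nabla f_S(y)-\nabla f_S(w))/\lambda_J\big)$.

**$\mathrm{Step}_\ell(r,w,z)$ for $\ell<J$**

1. Set $\lambda=\lambda_\ell$, $\lambda'=\lambda_{\ell+1}$, $\beta=2\lambda'-\lambda$, $T=T_\ell$, $c=\frac{T+3}{T+1}$ and $y_0=\zeta_0=\frac{w+z}2$.
2. For $k=1,\dots,T$, with $\theta_k=\frac2{k+1}$:
   - $x_k=(1-\theta_k)y_{k-1}+\theta_k\zeta_{k-1}$
   - $b_k=\frac\lambda2(w-z)+\beta(w-x_k)$
   - $(y_k,w_k,z_k)=\mathrm{Refine}_\ell\big(\frac{ck}{k+1}r+\langle b_k,\cdot\rangle,\ w\big)$
   - $s_k=((\lambda'-\lambda)w_k+\lambda'z_k)/\beta$
   - $\zeta_k=\zeta_{k-1}+(s_k-x_k)/\theta_k$
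3. Return $(y_T,w^+,\zeta_T)$, where $w^+=w_k$ with probability $\frac{2(k+1)}{T(T+3)}$.

**$\mathrm{Refine}_\ell(r,w)$**

1. Set $R=R_\ell$, $\chi=1-(3/4)^R$, $\pi_j=\frac14(3/4)^{R-1-j}$ and $w_0=z_0=w$.
2. For $j=0,\dots,R-1$:
   - If $\ell=0$, let $\hat g_j=\nabla f(w_j)-\nabla f(w)$. Otherwise let $\hat g_j$ be the average of $\nabla f_S(w_j)-\nabla f_S(w)$ over $m(\lambda_{\ell+1},\nu_\ell)$ fresh copies of $S$.
   - $g_j=\hat g_j+\lambda_{\ell+1}(w_j+z_j-2w)$
   - $(y_j,w_{j+1},z_{j+1})=\mathrm{Step}_{\ell+1}\big(\frac14(r/\chi+\langle g_j,\cdot\rangle),\ w_j,\ z_j\big)$
3. Return $\big(\chi^{-1}\sum_j\pi_jy_j,\ w_R,\ z_R\big)$.

---

Define
$$V_\lambda(u;w,z):=D_\lambda(u,w)+\tfrac\lambda2\|u-z\|^2 ,$$
and consider the Lyapunov function $\Psi^k:=V_{\lambda_0}(x^*;w^k,z^k)$. Note that $\Psi^0\le(1+L_f/\mu)(P(x^0)-P(x^*))$. Let $\mathbb E_k$ denote expectation conditional on $(w^k,z^k)$.

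**Theorem 3.3.** Under Assumption 3.1,
$$\mathbb E_k\Big[\Psi^{k+1}+\tfrac16\big(P(y^{k+1})-P(x^*)\big)\Big]\le\tfrac56\Psi^k .$$
Let
$$\mathcal N:=\Big(\frac1p+\sqrt{\frac{\mathcal L_4}\mu}\Big)\log(2+p\sqrt\kappa).$$
One iteration uses $\mathcal O(p\mathcal N)$ full gradients, and at most $\mathcal N e^{\mathcal O(\sqrt{\Lambda\log\Lambda})}$ evaluations of $\nabla f_S$ and proximal steps.

Hence $\mathbb E[P(y^k)-P(x^*)]\le\epsilon\Psi^0$ after $\mathcal O(\log\frac1\epsilon)$ iterations, for $\epsilon\le\frac12$. With $p=\tau/n$, the expected number of component gradients is at most
$$\Big(n+\tau\sqrt{\mathcal L_4/\mu}\Big)\,n^{o(1)}\log(2+\kappa)\log\tfrac1\epsilon .\tag{3}$$

**Remark 1.** For $\kappa\ge1$ and $p=\kappa^{-1/2}$, the method uses $\mathcal O(\log\frac1\epsilon)$ full gradients and $\kappa^{1/2+o(1)}\log\frac1\epsilon$ minibatches. By contrast, the iteration bound of L-Katyusha contains $\sqrt{\mathcal L_2/(\mu p)}$, which grows polynomially as full gradients become rarer. Our subpolynomial factor is large, and we make no claim about practical speed.

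## 4 Nonconvex Components

We now keep $f$ strongly convex but allow nonconvex $f_i$, as the analysis of L-Katyusha does. An algorithm may adaptively query any pair $(i,x)$, and it receives $f_i(x)$ and $\nabla f_i(x)$.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\kappa\ge Cn$, and fix a randomized algorithm that makes at most $n^{3/4}\kappa^{1/4}/700$ queries. Then there is a problem with quadratic $f_i$, $\psi\equiv0$ and $\kappa_\infty\le\kappa$ on which its output $\hat x$ satisfies
$$P(\hat x)-P(x^*)>\tfrac16(n/\kappa)^{1/4}\big(P(0)-P(x^*)\big)$$
with probability greater than $1/2$.

Fix $\alpha>2$ and take $\kappa=n^{2-2/\alpha}$. At this accuracy, convex components with $\kappa_\alpha\le\kappa$ need only $n^{1+o(1)}$ gradients, by Corollary 5.2 below. Nonconvex components need $\Omega(n^{5/4-1/(2\alpha)})$, which is polynomially more. The upper bound $n+\sqrt{n\kappa}$ from (2) still applies to them, and closing the remaining gap is open.

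## 5 Estimation of the Parameter $\mathcal L_4$

In this section every $f_i$ is convex.

**Importance sampling.** Suppose that $M_i>0$ satisfy
$$\langle\Delta_i,x-y\rangle\le\|x-y\|\sqrt{M_i\langle\Delta,x-y\rangle}\qquad\forall x,y.\tag{4}$$
The serial sampling with probabilities proportional to $\sqrt{M_i}$ then satisfies Assumption 3.1 with $\sqrt{\mathcal L_4}=\frac1n\sum_i\sqrt{M_i}$.

**Lemma 5.1.** The values in Table 1 are valid.

| Known constant | Sampling used by RA-SVRG | $\sqrt{\mathcal L_4}$ |
|---|---|---|
| $\mathcal L_{2,\infty}$ of any $S$ | the same $S$ | $\sqrt{L_f}+\sqrt{\mathcal L_{2,\infty}}$ |
| $\mathcal L_{2,\alpha}$ of uniform serial sampling | uniform serial | $\sqrt{L_f}+n^{1/\alpha}\sqrt{\mathcal L_{2,\alpha}}$ |
| $\mathcal L_2$ of any $S$ | serial, $\propto p_i\sqrt{L_f}+\sqrt{p_i\mathcal L_2}$ | $\tau\sqrt{L_f}+\sqrt{n\tau\mathcal L_2}$ |
| smoothness constants $L_i$ | serial, $\propto\sqrt{L_i}$ | $\sum_i\sqrt{L_i/n}$ |

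*Table 1: Admissible values of $\mathcal L_4$. In the third row, $p_i$ and $\tau$ belong to the given sampling $S$.*

Up to the overhead in (3), the third row recovers (2) for every sampling, and the fourth recovers the rate of [6]. The second row answers our question.

**Corollary 5.2.** For every $\alpha\in[2,\infty]$, RA-SVRG with uniform serial sampling and $p=1/n$ reaches $\mathbb E[P(y^k)-P(x^*)]\le\epsilon\Psi^0$ with at most
$$\big(n+n^{1/\alpha}\sqrt{\kappa_\alpha}\big)\,n^{o(1)}\log(2+\kappa_\alpha)\log\tfrac1\epsilon$$
component gradients.

**Optimality.** Theorem 8 of [5] concerns $n\ge2$ components that are $L$-smooth and $\mu$-strongly convex, minimized over a convex set. If $L/\mu>161n$ and the relative accuracy is $\epsilon<\frac1{60}\sqrt{n\mu/L}$, every randomized algorithm needs
$$\Omega\Big(n+\sqrt{nL/\mu}\,\log\big(\sqrt{n\mu/L}/\epsilon\big)\Big)$$
queries. For such components,
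$$\Big(\sum_i\|\Delta_i-\Delta\|^\alpha\Big)^{2/\alpha}\le\sum_i\|\Delta_i-\Delta\|^2\le\sum_i\|\Delta_i\|^2\le2nL\,D(x,y).$$
So $\mathcal L_{2,\alpha}=n^{1-2/\alpha}L$ is admissible, and with this value $n^{1/\alpha}\sqrt{\kappa_\alpha}=\sqrt{nL/\mu}$. Corollary 5.2 is therefore tight up to its overhead when $\kappa_\alpha>161n^{2-2/\alpha}$. Below that threshold its bound is $n^{1+o(1)}\log\frac1\epsilon$.

**Comparison with arbitrary sampling.** No choice of sampling in (2) reproduces the gain. Let $n$ be even and $L=n^2\mu$. Use one coordinate $x_i$ for each $i\in[n]$ and one coordinate $x_C$ for each $C\subset[n]$ of size $n/2$. Let
$$f_i(x)=\sum_{C\ni i}\phi_C(x_C)+\frac{n\mu}2x_i^2,\tag{5}$$
where the $\phi_C$ are arbitrary convex $L$-smooth functions with $\phi_C''(0)=L$. Let $\psi$ be $\mu$-strongly convex.

**Proposition 5.3.** For (5), $L_f=L/2$ and $\kappa_\infty\le n^2$. Every sampling has $\mathcal L_2\ge L_f(1/\tau-1/n)$.

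Thus (2) is $\Omega(n^{3/2})$ for every sampling, while Corollary 5.2 gives $n^{1+o(1)}$. The rate of [6] is also of order $n^{3/2}$ here. Weighting it by leverage scores, as in [8], would not help, because each $f_i$ supplies all the curvature of $f$ along $x_i$.

# Appendix

## A Proof of Lemma 3.2

### A.1 Lemmas

**Lemma A.1.** Under Assumption 3.1, every $f_S$ is convex and $\mathcal L_4$-smooth. Moreover, $D_{f_S}\le\frac12\sqrt{\mathcal L_4/\lambda}\,D_\lambda$ for all $\lambda>0$.

*Proof.* Put $s=\langle\Delta,x-y\rangle$ and $s_S=\langle\Delta_S,x-y\rangle$. Taking expectations in the assumption gives $s\le\mathcal L_4\|x-y\|^2$. Hence $0\le s_S\le\mathcal L_4\|x-y\|^2$, which is the first claim.

With $K=\frac12\sqrt{\mathcal L_4/\lambda}$, the AM–GM inequality gives $s_S\le K(s+\lambda\|x-y\|^2)$. So $K(f+\frac\lambda2\|\cdot\|^2)-f_S$ has a monotone gradient and is convex. ∎

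The next lemma bounds a mixed difference of a convex function by Bregman divergences along a ray and across it.

**Lemma A.2.** Let $\varphi$ be convex and $L$-smooth. Let $\delta>0$, $q=1+\delta$, $N\ge1$ and $t_k=q^k/(1+q^k)$. For all $a,z,z'$,
$$\begin{aligned}|\langle\nabla\varphi(z)-\nabla\varphi(a),z'-z\rangle|\le{}&\delta D_\varphi(z,a)+Lq^{-N}\big(\|z-a\|^2+\|z'-z\|^2\big)\\&+\sum_{k=-N}^N\frac1{t_k}D_\varphi\big(a+t_k(z'-a),\,a+t_k(z-a)\big).\end{aligned}$$

*Proof.* After translating and subtracting an affine function, we may assume $a=0$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Define
$$h(t)=\varphi(tz),\qquad g(t)=\langle\nabla\varphi(tz),z'-z\rangle,\qquad e(t)=D_\varphi(tz',tz).$$
We must bound $|g(1)|$. For $s,t\in(0,1]$, expanding the definitions gives
$$0\le D_\varphi(sz',tz)=e(s)+D_h(s,t)+s\big(g(s)-g(t)\big).$$
Apply this to $(s,t)=(t_k,t_{k+1})$ and to the reversed pair. Both values of $D_h$ are at most $(t_{k+1}-t_k)(h'(t_{k+1})-h'(t_k))$. The grid satisfies $(t_{k+1}-t_k)/t_k=\delta(1-t_{k+1})$. With $A_k=(1-t_{k+1})(h'(t_{k+1})-h'(t_k))$, we obtain
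$$-\frac{e(t_{k+1})}{t_{k+1}}-\delta A_k\le g(t_{k+1})-g(t_k)\le\frac{e(t_k)}{t_k}+\delta A_k .$$
Since $h'$ is nondecreasing, $\sum_kA_k\le\int_0^1(1-t)\,dh'(t)=h(1)$. Summing over $-N\le k<N$ gives
$$|g(t_N)-g(t_{-N})|\le\delta h(1)+\sum_{k=-N}^Ne(t_k)/t_k .$$
Finally, $t_{-N}=1-t_N\le q^{-N}$ and $g(0)=0$. By smoothness, each of $|g(t_{-N})|$ and $|g(1)-g(t_N)|$ is at most $Lq^{-N}\|z\|\|z'-z\|$. The claim follows. ∎

### A.2 Proof of Lemma 3.2

Let $\varphi_j=f_{S_j}$ and $Z_j=\mathbb E[Z\mid S_1,\dots,S_j]$, with $Z_0=\mathbb EZ$. Both $\Delta_{S_j}-\Delta$ and $Z_j-Z_{j-1}$ are martingale differences, so
$$\mathbb E\langle\Delta_{S_j}-\Delta,Z\rangle=\mathbb E\langle\Delta_{S_j},Z_j-Z_{j-1}\rangle .$$
Consequently $\mathbb E\langle\xi,Z\rangle=I(y)-I(x)$, where
$$I(a):=\frac1m\sum_{j=1}^m\mathbb E\langle\nabla\varphi_j(Z_{j-1})-\nabla\varphi_j(a),Z_j-Z_{j-1}\rangle .$$
It suffices to prove $|I(a)|\le\nu\,\mathbb ED_\lambda(Z,a)$ for each fixed $a$. Apply Lemma A.2 with $\varphi=\varphi_j$, $z=Z_{j-1}$, $z'=Z_j$ and $\delta=\nu/2$. We bound its three terms in turn.

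Since $S_j$ is independent of $Z_{j-1}$, Jensen's inequality gives
$$\mathbb ED_{\varphi_j}(Z_{j-1},a)=\mathbb ED(Z_{j-1},a)\le\mathbb ED(Z,a).$$
By orthogonality of martingale increments,
$$\mathbb E\big[\|Z_{j-1}-a\|^2+\|Z_j-Z_{j-1}\|^2\big]=\mathbb E\|Z_j-a\|^2\le\mathbb E\|Z-a\|^2 .$$
The choice of $N$ gives $\mathcal L_4q^{-N}\le\nu\lambda/4$. So the first two terms contribute at most $\frac\nu2\mathbb ED_\lambda(Z,a)$ to $|I(a)|$.

For the third term, fix $t\in(0,1)$ and consider the martingale $X_j=a+t(Z_j-a)$. The function $\Gamma=D_\lambda(\cdot,a)$ is convex and nonnegative, vanishes at $a$, and has Bregman divergence $D_\lambda$. The linear terms in $D_\lambda(X_j,X_{j-1})$ have mean zero, so
$$\sum_j\mathbb ED_\lambda(X_j,X_{j-1})=\mathbb E\Gamma(X_m)-\Gamma(X_0)\le t\,\mathbb E\Gamma(Z_m)\le t\,\mathbb ED_\lambda(Z,a).$$
By Lemma A.1, the third term contributes at most
$$\frac{2N+1}{2m}\sqrt{\frac{\mathcal L_4}\lambda}\;\mathbb ED_\lambda(Z,a)\le\frac\nu2\mathbb ED_\lambda(Z,a).\qquad∎$$

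## B Convex Components: Proof of Theorem 3.3

### B.1 Lemmas

All random variables in the algorithm take finitely many values, and every first output $y$ lies in $\operatorname{dom}\psi$. We say that a procedure with input $(r,w,z)$ and output $(y,w^+,z^+)$ has *quality $\gamma$ at scale $\lambda$* if, for all inputs and all $u\in\operatorname{dom}\psi$,
$$\mathbb E\big[r(y)+\gamma V_\lambda(y;w,z)+V_\lambda(u;w^+,z^+)\big]\le r(u)+V_\lambda(u;w,z).\tag{6}$$
For Refine we read $z=w$. Exact minimization of $r+V_\lambda(\cdot;w,z)$ would have quality one.

**Lemma B.1.** $\mathrm{Step}_J$ has quality $1/2$ at scale $\lambda=\lambda_J$.

*Proof.* Let $W(x)=\frac\lambda2(\|x-w\|^2+\|x-z\|^2)$. The point $y$ minimizes $r+W$, so
$$r(y)+W(y)+\lambda\|u-y\|^2\le r(u)+W(u).$$
Put $g=\nabla f_S(y)-\nabla f_S(w)$. The identity $D(u,w)=D(u,y)+D(y,w)+\langle\mathbb Eg,u-y\rangle$ gives
$$\mathbb EV_\lambda(u;y,y-g/\lambda)=D(u,w)-D(y,w)+\lambda\|u-y\|^2+\frac{\mathbb E\|g\|^2}{2\lambda}.$$
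By Lemma A.1, $\mathbb E\|g\|^2\le2\mathcal L_4D(y,w)=\lambda D(y,w)$. Combining these three relations proves (6). ∎

**Lemma B.2.** If $\mathrm{Step}_{\ell+1}$ has quality $1/3$ at scale $\lambda_{\ell+1}$, then $\mathrm{Refine}_\ell$ has quality $1-2\nu_\ell$ at that scale.

*Proof.* Write $\nu=\nu_\ell$ and $U_j=V_{\lambda_{\ell+1}}(\cdot;w_j,z_j)$. Let $\xi_j=\hat g_j-(\nabla f(w_j)-\nabla f(w))$. The function $U_0-U_j$ is affine with gradient $g_j-\xi_j$, so
$$\langle g_j,y_j-u\rangle=(U_0-U_j)(y_j)-(U_0-U_j)(u)+\langle\xi_j,y_j-u\rangle .$$
Lemma 3.2, applied conditionally on the earlier rounds, gives
$$\mathbb E\langle\xi_j,y_j-u\rangle\ge-\nu\,\mathbb E[U_0(y_j)+U_j(y_j)].$$
For $\ell=0$ this holds because $\xi_j=0$.

Insert both relations into four times (6) for the inner call. The coefficient of $U_j(y_j)$ on the left is $\frac43-1-\nu\ge0$. Dropping that term leaves
$$\mathbb E\big[r(y_j)/\chi+(1-\nu)U_0(y_j)+4U_{j+1}(u)\big]\le r(u)/\chi+U_0(u)+3\,\mathbb EU_j(u).$$
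Multiply by $\pi_j$ and sum over $j$. We have $\sum_j\pi_j=\chi$, and the terms $\pi_j(4U_{j+1}(u)-3U_j(u))$ telescope to $U_R(u)-(1-\chi)U_0(u)$. By convexity, the output $y$ satisfies
$$\mathbb E\big[r(y)+\chi(1-\nu)U_0(y)+U_R(u)\big]\le r(u)+U_0(u).$$
Finally, $\chi\ge1-\nu$. ∎

**Lemma B.3.** If $\mathrm{Refine}_\ell$ has quality $1-2\nu_\ell$ at scale $\lambda'=\lambda_{\ell+1}$, then $\mathrm{Step}_\ell$ has quality $1/3$ at scale $\lambda=\lambda_\ell$.

*Proof.* Let $G(x)=D(x,w)+\frac\lambda4(\|x-w\|^2+\|x-z\|^2)$. We use three facts.

- The function $G+\frac\beta2\|\cdot-x_k\|^2-V_{\lambda'}(\cdot;w,w)$ is affine with gradient $b_k$.
- For $k\le T$, we have $2\nu_\ell V_{\lambda'}(\cdot;w,w)\le8Q(T)\nu_\ell G\le G/(k+1)^2$.
- By convexity of the squared norm, $V_{\lambda'}(u';w_k,z_k)\ge D_\lambda(u',w_k)+\frac\beta2\|u'-s_k\|^2$ for all $u'$.

Apply (6) to the $k$-th call and drop $\frac\beta2\|y_k-x_k\|^2$ from the left. For any $u'\in\operatorname{dom}\psi$ determined before that call,
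$$\begin{aligned}&\mathbb E\Big[\tfrac{ck}{k+1}r(y_k)+\tfrac{k(k+2)}{(k+1)^2}G(y_k)+D_\lambda(u',w_k)\Big]\\&\qquad\le\mathbb E\Big[\tfrac{ck}{k+1}r(u')+G(u')+\tfrac\beta2\big(\|u'-x_k\|^2-\|u'-s_k\|^2\big)\Big].\end{aligned}\tag{7}$$
The difference of squares is affine in $u'$. At $u'=(1-\theta_k)y_{k-1}+\theta_ku$ it equals $\theta_k^2(\|u-\zeta_{k-1}\|^2-\|u-\zeta_k\|^2)$.

Add (7) for $u'=y_{k-1}$ with weight $k^2-1$ to (7) for $u'=u$ with weight $2(k+1)$. For $k=1$ only the second is used. Put $\mathcal E_0=2\beta\|u-\zeta_0\|^2$ and
$$\mathcal E_k=ck(k+1)r(y_k)+k(k+2)G(y_k)+2\beta\|u-\zeta_k\|^2 .$$
Since $D_\lambda(y_{k-1},w_k)\ge0$, we obtain
$$\mathbb E\big[\mathcal E_k+2(k+1)D_\lambda(u,w_k)\big]\le\mathbb E\mathcal E_{k-1}+2ck\,r(u)+2(k+1)G(u).$$
Sum over $k$ and divide by $T(T+3)=4\beta/\lambda$:
$$\mathbb E\Big[r(y_T)+\tfrac{T+2}{T+3}G(y_T)+V_\lambda(u;w^+,\zeta_T)\Big]\le r(u)+G(u)+\tfrac\lambda2\big\|u-\tfrac{w+z}2\big\|^2 .$$
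The right side is at most $r(u)+V_\lambda(u;w,z)$. On the left, $\frac{T+2}{T+3}G\ge\frac38V_\lambda(\cdot;w,z)$. ∎

### B.2 Proof of Theorem 3.3

**Convergence.** By Lemmas B.1–B.3 and downward induction, $\mathrm{Step}_0$ has quality $1/3$ at scale $\lambda=\lambda_0$. In the outer loop, $r+\frac13D(\cdot,w^k)$ equals $P/3$ up to a constant. With $u=x^*$ and $y=y^{k+1}$, inequality (6) becomes
$$\mathbb E_k\Big[\tfrac13(P(y)-P(x^*))+\tfrac\lambda6\big(\|y-w^k\|^2+\|y-z^k\|^2\big)+\Psi^{k+1}\Big]\le\Psi^k-\tfrac13D(x^*,w^k).$$
Since $\lambda\le\mu/4$, half of the first term is at least $\frac\lambda3\|y-x^*\|^2$. Now use $\|y-a\|^2+\|y-x^*\|^2\ge\frac12\|a-x^*\|^2$ for $a=w^k$ and $a=z^k$. This gives
$$\mathbb E_k\Big[\Psi^{k+1}+\tfrac16(P(y)-P(x^*))\Big]\le\Psi^k-\tfrac13D(x^*,w^k)-\tfrac\lambda{12}\big(\|w^k-x^*\|^2+\|z^k-x^*\|^2\big)\le\tfrac56\Psi^k .$$

**Cost.** An iteration uses at most $1+T_0R_0=\mathcal O(p\mathcal N)$ full gradients. Let $C_\ell$ be the number of copies of $S$ drawn by $\mathrm{Step}_\ell$. Each copy costs two evaluations of $\nabla f_S$, and $C_\ell$ also bounds the number of proximal steps.

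Write $Q=Q(\bar T)$, and let $\nu=\Theta(\bar T^{-4})$ and $R=\mathcal O(\log\bar T)$ be the parameters corresponding to $\bar T$. Then $C_J=1$, $C_0=T_0R_0C_1$, and
$$C_\ell=\bar TR\big(m(\lambda_{\ell+1},\nu)+C_{\ell+1}\big),\qquad1\le\ell<J .$$
Since $\mathcal L_4/\lambda_{\ell+1}\le Q^{J-\ell-1}$, we have $m(\lambda_{\ell+1},\nu)\le AQ^{(J-\ell-1)/2}$ with $1\le A=\mathcal O(\bar T^8J\log\bar T)$. Unroll the recursion, using $\bar T\le3\sqrt Q$ and the minimality of $J$:
$$C_1\le JA(3R)^JQ^{(J-1)/2}\le JA(3R)^J\sqrt Q/p .$$
Here $J=\mathcal O(\sqrt{\Lambda/\log\Lambda})$ and $\log(3R)=\mathcal O(\log\Lambda)$. So $C_1\le p^{-1}e^{\mathcal O(\sqrt{\Lambda\log\Lambda})}$, which gives the stated cost. ∎

## C Nonconvex Components: Proof of Theorem 4.1

Put $\rho=(9n/\kappa)^{1/4}$, and choose $C$ so that $\rho\le1/800$. Let $s=1-\rho$ and $\gamma=s+1/s=2+\rho^2/s$. Draw the following independently:

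- $u$, uniform on the unit sphere of $\mathbb R^d$;
- $g\sim N(0,I/d)$;
- $W_1,\dots,W_n$ from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/d$.

Define
$$B_i=uu^\top+\sqrt n\,W_i,\qquad b=\rho u+g,\qquad f_i(x)=\tfrac12x^\top(\gamma I-B_i)x-\langle b,x\rangle .$$
The Hessian of $f$ is $H=\gamma I-W-uu^\top$, where $W=n^{-1/2}\sum_iW_i$ is again GOE. We keep $n$, $\rho$ and the query budget $k$ fixed and let $d\to\infty$.

### C.1 Lemmas

**Lemma C.1.** With probability tending to one, the following hold.

(i) $\rho^2I\preceq H\preceq5I$ and $\kappa_\infty\le\kappa$.

(ii) Every $x$ with $f(x)-f(x^*)\le\frac\rho9(f(0)-f(x^*))$ is nonzero and satisfies $\langle u,x\rangle^2\ge\frac\rho{16}\|x\|^2$.

*Proof.* We use the semicircle law, the limit $\|W\|\to2$, and concentration of quadratic forms in the independent vectors $u,g$. For $G=(\gamma I-W)^{-1}$ they give, in probability,
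$$u^\top Gu,\ g^\top Gg\to s,\qquad u^\top G^2u,\ g^\top G^2g\to\frac{s^2}{1-s^2},\qquad u^\top Gg,\ u^\top G^2g\to0 .$$

(i) The number $\gamma'=\gamma-\rho^2$ exceeds $2$, so $u^\top(\gamma'I-W)^{-1}u$ also has a limit below one. Hence $\gamma'I-W-uu^\top\succ0$, that is, $H\succ\rho^2I$. The upper bound on $H$ follows from $\|W\|\to2$.

The matrix $\nabla^2f_i-H=W-\sqrt nW_i$ is $\sqrt{n-1}$ times a GOE matrix, so its norm is at most $3\sqrt n$ with probability tending to one. Thus $\|\Delta_i-\Delta\|^2\le9n\|x-y\|^2\le2(9n/\rho^2)D(x,y)$. With $\mu=\rho^2$ this gives $\kappa_\infty\le9n/\rho^4=\kappa$.

(ii) The Sherman–Morrison formula gives $H^{-1}=G+Guu^\top G/(1-u^\top Gu)$. For $x^*=H^{-1}b$ it follows that
$$u^\top H^{-1}u\to s/\rho,\qquad\langle u,x^*\rangle\to s,\qquad x^{*\top}Hx^*\to1-\rho^2 .$$
Also $x^*=G\big(g+(\rho+\langle u,x^*\rangle)u\big)$, so $\|x^*\|^2\to2s^2/(1-s^2)<1/\rho$. With probability tending to one, therefore,
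$$u^\top H^{-1}u\le1/\rho,\qquad\langle u,x^*\rangle\ge\tfrac23,\qquad x^{*\top}Hx^*\le1,\qquad\|x^*\|^2\le1/\rho .$$
A point $x$ as in (ii) then has $(x-x^*)^\top H(x-x^*)\le\rho/9$. This implies $|\langle u,x-x^*\rangle|\le\frac13$ and $\|x-x^*\|\le1/(3\sqrt\rho)$. Hence $\langle u,x\rangle\ge\frac13$ and $\|x\|\le4/(3\sqrt\rho)$. ∎

Treat the output as query point number $k+1$. Let $\Pi_j$ be the orthogonal projector onto the span of the first $j$ query points, with $\Pi_j=0$ for $j\le0$. Put $a_j=\mathbb E\|\Pi_ju\|^2$.

**Lemma C.2.** For all sufficiently large $d$ and all $1\le j\le k+1$, we have $a_j\le4\rho^2(1+j/n)$.

*Proof.* Condition on the algorithm's random seed. We reveal $b$ at the start and answer a query $(i,x)$ with $B_ix$, which determines $f_i(x)$ and $\nabla f_i(x)$.

Let $\mathbb P_j$ be the joint law of $u$, $b$ and the first $j$ answers. Let $\mathbb Q_j$ be the corresponding law when $b=g$ and $B_i=\sqrt nW_i$. Under $\mathbb Q_j$, the vector $u$ is independent of all observations.

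We bound $\mathrm{KL}(\mathbb P_j\|\mathbb Q_j)$ by the chain rule. The vector $b$ contributes $d\rho^2/2$. Consider a query $(i,x)$, and let $E$ project onto the orthogonal complement of the earlier queries to component $i$. If $Ex=0$, the answer is already known. Otherwise put $q=Ex/\|Ex\|$. By symmetry of $B_i$, the only new information is
$$EB_iq=\langle u,q\rangle Eu+\sqrt n\,EW_iq .$$

Conditionally on $u$ and the past, $EW_iE$ is GOE on the range of $E$, with the same entry variances. This follows by induction from orthogonal invariance and the independence of the blocks of a GOE matrix, as in [15]. So $EW_iq\sim N(0,(E+qq^\top)/d)$, and the query contributes at most $\frac d{2n}\mathbb E\langle u,q\rangle^2$.

The vectors $q$ belonging to one component $i$ are orthonormal. Their values $\langle u,q\rangle^2$ sum to at most $\|\Pi_{t_i}u\|^2$, where $t_i\le j$ is the last time that $i$ was queried. These times are distinct, and $\|\Pi_tu\|$ is nondecreasing in $t$. Therefore
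$$\frac2d\,\mathrm{KL}(\mathbb P_j\|\mathbb Q_j)\le\rho^2+\frac1n\sum_{l=0}^{n-1}a_{j-l}.\tag{8}$$

Under $\mathbb Q_j$, the projector $\Pi_{j+1}$ is independent of $u$ and has rank at most $k+1$. A standard Gaussian vector is $u$ times an independent radius of mean square $d$. Jensen's inequality in the squared radius gives
$$\mathbb E_{\mathbb Q_j}\exp\Big(\tfrac{d-1}2\|\Pi_{j+1}u\|^2\Big)\le\mathbb E\exp\Big(\tfrac{d-1}{2d}\chi^2_{k+1}\Big)=d^{(k+1)/2}.$$
The inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$ now yields
$$(d-1)a_{j+1}\le2\,\mathrm{KL}(\mathbb P_j\|\mathbb Q_j)+(k+1)\log d .$$
Choose $d$ with $(1+(k+1)\log d)/d\le\rho^2$. By (8) and $a_{j+1}\le1$,
$$a_{j+1}\le2\rho^2+\frac1n\sum_{l=0}^{n-1}a_{j-l}.$$
The claimed bound is trivial for $-n<j\le0$. If it holds up to $j$, the right side is at most $4\rho^2(1+(j+\frac12)/n)$, which completes the induction. ∎

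### C.2 Proof of Theorem 4.1

The budget satisfies $k\le n/(400\rho)$, and the required relative accuracy is at most $\rho/9$. Lemma C.2 gives
$$a_{k+1}\le8\rho^2+\rho/100\le\rho/50 .$$
Let $\mathcal G$ be the event of Lemma C.1. On $\mathcal G$, reaching the required accuracy forces $\|\Pi_{k+1}u\|^2\ge\rho/16$. By Markov's inequality this has probability at most $0.32$.

Since $\mathbb P[\mathcal G]\to1$, the success probability conditional on $\mathcal G$ is below $1/2$ for large $d$. The event $\mathcal G$ does not depend on the algorithm's seed, so some instance in $\mathcal G$ has success probability below $1/2$. ∎

## D Estimation of $\mathcal L_4$

### D.1 Proof of Lemma 5.1

Let $s$, $s_i$ and $s_S$ be the inner products of $\Delta$, $\Delta_i$ and $\Delta_S$ with $x-y$. All three are nonnegative, and $s\le\|x-y\|\sqrt{L_fs}$. The left side of Definition 2.1 is symmetric in $x,y$, and $D(x,y)+D(y,x)=s$. That left side is therefore at most $\mathcal L_{2,\alpha}s$.

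*Rows 1 and 2.* We have $s_S\le s+\|x-y\|\|\Delta_S-\Delta\|$, which gives the first row. For uniform serial sampling,
$$\max_i\|\Delta_i-\Delta\|\le n^{1/\alpha}\big(\mathbb E\|\Delta_S-\Delta\|^\alpha\big)^{1/\alpha},$$
which gives the second.

*Row 3.* Since all $v_js_j$ are nonnegative and $\mathbb Ev_i=1$, the Cauchy–Schwarz inequality gives
$$\frac{s_i}n\le\mathbb E[s_S\mathbf 1_{i\in S}]\le p_is+\sqrt{p_i\,\mathbb E(s_S-s)^2}\le\big(p_i\sqrt{L_f}+\sqrt{p_i\mathcal L_2}\big)\|x-y\|\sqrt s .$$
This is (4) with $\sqrt{M_i}=n(p_i\sqrt{L_f}+\sqrt{p_i\mathcal L_2})$. Now use $\sum_ip_i\le\tau$ and $\sum_i\sqrt{p_i}\le\sqrt{n\tau}$.

*Row 4.* Multiplying $s_i\le L_i\|x-y\|^2$ by $s_i\le ns$ gives (4) with $M_i=nL_i$. ∎

### D.2 Proof of Proposition 5.3

We have $f(x)=\frac12\sum_C\phi_C(x_C)+\frac\mu2\sum_ix_i^2$, so $L_f=L/2$. Moreover,
$$\|\Delta_i-\Delta\|^2\le\tfrac14\sum_C\big(\phi_C'(x_C)-\phi_C'(y_C)\big)^2+n^2\mu^2\sum_j(x_j-y_j)^2\le2L\,D(x,y).$$
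Hence $\kappa_\infty\le L/\mu=n^2$.

For an arbitrary sampling, take $y=0$ and $x=te_C$ in the definition of $\mathcal L_2$, and let $t\to0$. This gives
$$\mathcal L_2\ge\frac{2L}{n^2}\,\mathbb E\Big(\sum_{i\in C}(v_i-1)\Big)^2 .$$
A uniformly random $C$ contains a given index with probability $\frac12$ and a given pair with probability $q\le\frac14$. So for any $a\in\mathbb R^n$, the average of $(\sum_{i\in C}a_i)^2$ over $C$ is
$$\big(\tfrac12-q\big)\|a\|^2+q\Big(\sum_ia_i\Big)^2\ge\tfrac14\|a\|^2 .$$
Finally, $\mathbb Ev_i^2\ge1/p_i$ by the Cauchy–Schwarz inequality, and $\sum_i1/p_i\ge n^2/\tau$. Therefore
$$\mathcal L_2\ge\frac L{2n^2}\Big(\frac{n^2}\tau-n\Big)=L_f\Big(\frac1\tau-\frac1n\Big).\qquad∎$$
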